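# The Value of Data for Tractable Confidence Sets in Two-Stage Stochastic Programs, Assuming Pseudorandom Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data-driven risk-averse stochastic programs optimize against a confidence set for the unknown distribution. Under standard cryptographic assumptions, we determine how fast their conservatism can vanish if the set must be tractable. Tractable means that polynomial-size circuits can approximate worst-case expectations of explicitly listed piecewise affine functions. The random vector lies in a cube of fixed dimension $n$, the recourse cost is Lipschitz in it, and its distribution is arbitrary ($s=0$) or has an $s$-Hölder density.

With $M$ observations, the best rate is $\Theta(M^{-(s+2)/(2s+n)})$ for linear recourse and $n\ge5$, if polynomial-size formulas can compute pseudorandom functions. It is $\Theta(M^{-(s+1)/(2s+n)})$ for mixed-binary programs and $n\ge3$, if one-way functions exist. Both assumptions require security against polynomial-size circuits. Balls of ζ-structure metrics attain these rates. The lower bounds hold for every tractable confidence set chosen without knowledge of the first-stage costs. They also bound the regret of the decision, and they hold for programs of size $M^\delta$, for any $\delta>0$. On such programs, a set with no tractability requirement attains $M^{-1/2+O(\delta)}$, and this set is tractable if $\mathsf P=\mathsf{NP}$.

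**Keywords:** stochastic program, ζ-structure probability metrics, value of data, extended formulations, natural proofs

## 1 Introduction

A two-stage stochastic program fixes a decision $x$ before a random vector $\xi\in\mathbb R^n$ is seen, and pays a recourse cost afterwards:

$$\text{(SP)}\qquad v^*=\min_{x\in X}J(x),\qquad J(x)=c^Tx+\mathbb E_{\mathbb P}[Q(x,\xi)].$$

Suppose that $\mathbb P$ is known only through $M$ independent observations. One can then build a set $\mathcal D$ that contains $\mathbb P$ with probability at least $\eta$, and solve

$$\text{(RA-SP)}\qquad \hat v=\min_{x\in X}\Big\{c^Tx+\sup_{\mathbb P'\in\mathcal D}\mathbb E_{\mathbb P'}[Q(x,\xi)]\Big\}.$$

The single event $\mathbb P\in\mathcal D$ certifies every program solved with these data, since each optimal solution $\hat x$ then satisfies $v^*\le J(\hat x)\le\hat v$. The price is the *conservatism* $\hat v-v^*$, which bounds the *regret* $J(\hat x)-v^*$. Zhao and Guan [32] call the speed at which the conservatism vanishes the value of data.

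One wants a set that covers $\mathbb P$, is tractable, and converges quickly. Sets based on two moments [8] do not converge. Zhao and Guan therefore studied balls of the ζ-structure metrics

$$d_{\mathcal H}(\mathbb P,\mathbb P')=\sup_{\phi\in\mathcal H}\Big|\int\phi\,d\mathbb P-\int\phi\,d\mathbb P'\Big|.$$

For twice differentiable densities, their bounds give the rate $M^{-2/(4+n)}$ up to a logarithm. For the Kantorovich metric, their Proposition 3 asserts a radius of order $M^{-1/2}$ in every dimension. That assertion fails for $n\ge3$, where the worst-case order is $M^{-1/n}$ [11]; see also [23].

Later work avoids this curse of dimensionality in two ways. The first gives up coverage and calibrates the radius to the program at hand [4, 10, 14]. The second uses fewer test functions, such as the losses of one program [12, 26] or functions of bounded complexity [1, 7]. Neither decides whether some general-purpose confidence set has all three properties. Hardness results such as [17] concern a particular ball. The statistical query bounds in [9] concern robust confidence sets in growing dimension.

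In this paper, we answer the question for all tractable confidence sets, under cryptographic assumptions. The dimension is fixed, the support is a cube, and $Q(x,\cdot)$ is Lipschitz. Let $r=2$ for linear programs and $r=1$ for mixed-binary programs. Let $s$ be the known smoothness of the density, with $s=0$ for arbitrary distributions, and put

$$\varepsilon_M=M^{-(s+r)/(2s+n)}.$$

Our contributions are the following.

1. Without a limit on computation, one ζ-structure ball has conservatism $\mathrm{poly}(m,\log M)/\sqrt M$ for all programs of size $m$. It is tractable if $\mathsf P=\mathsf{NP}$ (Theorem 1).

2. For $n>2r$, a tractable ζ-structure ball has conservatism $O(\varepsilon_M)$ (Theorem 2).

3. Our main result is a matching lower bound. Let $n>2r$, and assume that pseudorandom functions exist, computable by formulas if $r=2$. Then every tractable confidence set has conservatism and regret $\Omega(\varepsilon_M)$ for some distribution and some program of size at most $M^\delta$. The set may depend on everything in that program except $c$ (Theorem 3).

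Under these assumptions, the curse of dimensionality for small programs is therefore computational. The Kantorovich metric has the best tractable rate for mixed-binary programs. For linear recourse and arbitrary distributions, its exponent $1/n$ can be doubled when $n\ge5$, but cannot be improved further.

The upper bounds use standard tools. Theorem 1 is an Occam argument [5], and the exponents in Theorem 2 are familiar from density estimation [21, 25, 30]. The lower bound follows the natural proofs argument of Razborov and Rudich [27]. A confidence set must overprice a random recourse function. If it is tractable, it must also overprice a pseudorandom one. The main step is to represent that function exactly by a small linear program, with no loss in its amplitude.

Section 2 gives the definitions. Section 3 treats unrestricted computation. Sections 4 and 5 prove the upper and lower bounds for tractable sets, and Section 6 concludes.

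## 2 Confidence Sets and Tractability

### 2.1 Definition

Fix $n$, a rational $s\ge0$, a constant $B>1$, and $\eta\in(1/2,1)$. Constants $C$ depend only on these and may change from line to line. Let $M\ge2$ and $\Omega=[-1/2,1/2]^n$. Lipschitz constants refer to the $\ell_1$ norm.

**Programs.** The recourse function is

$$Q(x,\xi)=\min_y\{q^Ty:\ Wy\ge e(\xi)-T(\xi)x\},$$

where $e$ and $T$ are affine in $\xi$. The nonempty bounded set $X$ is given by linear inequalities. All data are rational, and the *size* $m$ is their total bit length. We require that $Q$ be finite on $X\times\Omega$ and that each $Q(x,\cdot)$ be 1-Lipschitz. There are two types.

- **Type $r=1$.** Some coordinates of $x$ and $y$ may be required to be binary. Then $Q(x,\cdot)$ lies in the class $\mathcal H_1$ of 1-Lipschitz functions on $\Omega$.
- **Type $r=2$.** All variables are continuous. Then $Q(x,\cdot)$ lies in the class $\mathcal H_2$ of convex 1-Lipschitz functions.

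The minima in (SP) and (RA-SP) are attained, because $X$ is compact and $Q$ is bounded below and lower semicontinuous in $x$.

**Distributions.** The class $\mathcal P_0$ contains all distributions on $\Omega$. For $s>0$, the class $\mathcal P_s$ contains those whose density has Hölder norm at most $B$ on $\Omega$. This norm adds the sup norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s+1-\lceil s\rceil$, of the derivatives of that order.

**Rules.** A *rule* assigns a nonempty set $\mathcal D$ of distributions on $\Omega$ to each $M$ and each sample $\xi^1,\dots,\xi^M$. We assume that the resulting events are measurable. The rule is *valid on $\mathcal P_s$* if $\Pr(\mathbb P\in\mathcal D)\ge\eta$ for all $M$ and all $\mathbb P\in\mathcal P_s$. We write $\mathbb P_M$ for the empirical distribution.

An *explicit function of type 2* is a maximum of listed affine functions. An *explicit function of type 1* is a maximum of minima of listed affine functions. Their coefficients are rational and their slopes lie in $[-1,1]^n$. Both are standard tractable classes for Kantorovich balls [23].

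**Definition 1.** A rule is *$r$-tractable* if there is a polynomial $p$ with the following property. For every $M$, every sample and every $m$, some Boolean circuit of size at most $p(M,m)$ maps each explicit function $f$ of type $r$ and bit length at most $m$ to a number within $1/M$ of $\sup_{\mathbb P'\in\mathcal D}\mathbb E_{\mathbb P'}f$.

Every polynomial-time algorithm gives such circuits. The circuit may depend on the sample in any way, so the time spent constructing $\mathcal D$ is not counted. The degree of $p$ may depend on $n$.

### 2.2 Sets Defined on a Grid

Let $S=2^{\lceil\log_2M\rceil}$. Partition $\Omega$ into $S^n$ dyadic cubes $\Omega_i$ with centers $z^i$, and let $[\xi]$ be the center of the cube containing $\xi$. Then $\|\xi-[\xi]\|_1\le n/(2M)$. Our two rules apply test functions to $[\xi]$, so they have the form

$$\mathcal D=\{\mathbb P':(\mathbb P'(\Omega_i))_i\in K\}\tag{1}$$

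for a nonempty polytope $K$ of probability vectors.

**Lemma 1.** *Suppose that $K$ is defined by inequalities of bit length polynomial in $M$, and that a violated inequality can be found in polynomial time. Then (1) is $r$-tractable for $r=1,2$. Moreover, (RA-SP) can be solved exactly for every type 2 program in time polynomial in $M$ and $m$.*

*Proof.* For continuous $f$,

$$\sup_{\mathbb P'\in\mathcal D}\mathbb E_{\mathbb P'}f=\max_{p\in K}\sum_ip_i\sup_{\Omega_i}f.$$

For explicit $f$, the inner suprema are found by linear programming. The outer maximum is found in polynomial time by the equivalence of separation and optimization [16].

For a type 2 program, the supremum of $Q(x,\cdot)$ over a cube is its largest value at a vertex. Introduce a feasible recourse vector $y_\xi$ for each grid vertex $\xi$. Then (RA-SP) minimizes $c^Tx+t$ subject to $t_i\ge q^Ty_\xi$ for the vertices $\xi$ of $\Omega_i$, and $\sum_ip_it_i\le t$ for the vertices $p$ of $K$. The last constraints are separated by optimizing over $K$, so [16] applies again. □

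## 3 Unrestricted Case

A *description* is a binary string that encodes a rational system of linear inequalities in $(\xi,y)$, with some coordinates of $y$ declared binary. It describes the set $E$ of those $\xi$ for which the system is solvable. Write $|E|$ for the length of the description. Let

$$\mathcal D=\Big\{\mathbb P':\ \sup_E\frac{|\mathbb P'([\xi]\in E)-\mathbb P_M([\xi]\in E)|}{\lceil\sqrt{|E|}\,\rceil}\le\theta\Big\},\tag{2}$$

where $\theta$ is a rational number of $O(\log M)$ bits with $2+\log\frac1{1-\eta}\le M\theta^2\le C$.

**Lemma 2.** *For every program of size $m$, every $x\in X$ and every real $t$, there is a description of length at most $C(m+\log M)^C$ whose set $E$ satisfies $z^i\in E\iff Q(x,z^i)\le t$ for all $i$.*

*Proof.* Fix $i$ and the values of the binary recourse variables. By Farkas' lemma, the system $Wy\ge e(z^i)-T(z^i)x$, $q^Ty\le t$ is solvable exactly when finitely many linear inequalities in $(x,t)$ hold. They come from the extreme rays of a cone determined by $W$ and $q$, so each has bit length polynomial in $m$ and $\log M$.

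For every $i$ and every binary assignment, record which inequalities hold at $(x,t)$ and which fail. Add the constraints of $X$, and fix the binary coordinates of $x$. This gives a solvable system of weak and strict linear inequalities. It has a rational solution $(x',t')$ of polynomial bit length, regardless of the number of inequalities [28, Chapter 10]. The system $Wy\ge e(\xi)-T(\xi)x'$, $q^Ty\le t'$ is the required description. □

**Theorem 1.** *Rule (2) is valid on $\mathcal P_0$. When $\mathbb P\in\mathcal D$, every program of either type satisfies*

$$\hat v-v^*\le C(m+\log M)^C M^{-1/2}.$$

*If $\mathsf P=\mathsf{NP}$, the rule is $r$-tractable for $r=1,2$.*

*Proof.* There are at most $2^j$ descriptions of length $j$. Hoeffding's inequality gives

$$\Pr(\mathbb P\notin\mathcal D)\le2\sum_{j\ge1}2^je^{-2M\theta^2j}\le1-\eta.$$

Let $\mathbb P,\mathbb P'\in\mathcal D$ and $x\in X$. By Lemma 2, the probabilities that these distributions give to any sublevel set of $Q(x,[\cdot])$ differ by at most $C(m+\log M)^C\theta$. The range of this function has length at most $n$. Integrating over the level and undoing the rounding, we obtain

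$$|\mathbb E_{\mathbb P'}Q(x,\xi)-\mathbb E_{\mathbb P}Q(x,\xi)|\le C(m+\log M)^C\theta+n/M.$$

Apply this at an optimal solution of (SP).

Descriptions longer than $M$ impose no constraint in (2). If $\mathsf P=\mathsf{NP}$, membership of a grid point in $E$ can be tested in polynomial time. Finding a violated constraint is then an $\mathsf{NP}$ search problem, so it also takes polynomial time. Lemma 1 applies. □

## 4 Tractable Case: Upper Bound

From now on, let $n>2r$ and put

$$k=\Big\lceil\frac{\log_2M}{2s+n}\Big\rceil,\qquad h=2^{-k},\qquad N=h^{-n}.$$

Then $h^{s+r}$ and $h^r\sqrt{N/M}$ both have order $\varepsilon_M$. Also $Mh^{2s}\le N\le2^nM$. We call the $N$ dyadic cubes of side $h$ *cells*. Each is a union of cubes $\Omega_i$.

### 4.1 Reference Distribution

For $s>0$, let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto the functions that are polynomials of degree at most $\lceil s\rceil$ on each cell. For $s=0$, let $\Pi$ be the identity. The reference is the signed measure $\mu$ of total mass one given by

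$$\int\phi\,d\mu=\frac1M\sum_{j=1}^M(\Pi\phi)([\xi^j]).$$

Define

$$d_r(\mathbb P',\mu)=\sup_{\phi\in\mathcal H_r}\Big|\int\phi([\xi])\,d(\mathbb P'-\mu)\Big|,\qquad\mathcal D=\{\mathbb P':d_r(\mathbb P',\mu)\le\theta\}.\tag{3}$$

If this set is empty, replace it by $\mathcal P_0$. For $r=1$, $d_r$ is the Kantorovich distance on the grid.

### 4.2 Convergence Rate Analysis

**Proposition 1.** *For every $\mathbb P\in\mathcal P_s$, we have $\mathbb E\,d_r(\mathbb P,\mu)\le C\varepsilon_M$.*

*Proof.* By scaling and equivalence of norms on polynomials, $\Pi$ has norm at most $C$ on $L^1$ and $L^\infty$ of each cell. For the same reason, it maps 1-Lipschitz functions to functions that are $C$-Lipschitz on each cell. Removing the roundings therefore gives

$$d_r(\mathbb P,\mu)\le\sup_{\phi\in\mathcal H_r}\Big|\int(\Pi\phi-\phi)\,d\mathbb P\Big|+\sup_{\phi\in\mathcal H_r}\Big|\int\Pi\phi\,d(\mathbb P_M-\mathbb P)\Big|+\frac CM.$$

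The first term vanishes if $s=0$. If $s>0$ and $\mathbb P$ has density $f$, orthogonality shows that the integral equals $\int(\Pi\phi-\phi)(f-\Pi f)$. Taylor's theorem gives $\|f-\Pi f\|_\infty\le Ch^s$.

We also have $\|\phi-\Pi\phi\|_1\le Ch^r$. This is clear for $r=1$. For smooth $\phi\in\mathcal H_2$, apply the Poincaré inequality twice on each cell to get

$$\|\phi-\Pi\phi\|_1\le Ch^2\int_\Omega\|\nabla^2\phi\|\le Ch^2\sum_i\int_\Omega\partial_i^2\phi\le Ch^2.$$

Here we used $\nabla^2\phi\succeq0$ and $|\partial_i\phi|\le1$. A general $\phi\in\mathcal H_2$ extends to a convex 1-Lipschitz function on $\mathbb R^n$ and can be mollified. Thus the first term is at most $Ch^{s+r}$.

For the second term, normalize $\phi(0)=0$. The normalized class has a $2^{-j}$-net in the sup norm with at most $\exp(C2^{jn/r})$ elements. This is due to Kolmogorov and Tikhomirov [20] for $r=1$ and to Bronshtein [6] for $r=2$. Let $\phi_j$ be the element nearest to $\phi$. Hoeffding's maximal inequality, applied to $\Pi\phi_0$ and the differences $\Pi(\phi_j-\phi_{j-1})$, yields

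$$\mathbb E\sup_\phi\Big|\int\Pi\phi_{rk}\,d(\mathbb P_M-\mathbb P)\Big|\le\frac C{\sqrt M}\sum_{j=0}^{rk}2^{-j+jn/(2r)}\le Ch^r\sqrt{N/M}.$$

The last step uses $n>2r$.

It remains to treat $\phi-\phi_{rk}$, whose sup norm is at most $h^r$. If $s=0$, it contributes at most $2h^r$. If $s>0$, its projection is a combination of scaled monomials $\chi$ with coefficients at most $Ch^r$ in absolute value. Each $\chi$ is bounded by one and supported on one cell. Finally,

$$\sum_\chi\mathbb E\Big|\int\chi\,d(\mathbb P_M-\mathbb P)\Big|\le C\sum_{\text{cells }A}\sqrt{\mathbb P(A)/M}\le C\sqrt{N/M}.$$

All the contributions are $O(\varepsilon_M)$. □

### 4.3 Solution Approach

**Theorem 2.** *Let $n>2r$. For a suitable $\theta=O(\varepsilon_M)$, rule (3) is valid on $\mathcal P_s$ and $r$-tractable. For each $\mathbb P\in\mathcal P_s$, with probability at least $\eta$, all programs of type $r$ satisfy*

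$$0\le J(\hat x)-v^*\le\hat v-v^*\le C\varepsilon_M.$$

*For type 2 programs, (RA-SP) is solvable exactly in time polynomial in $M$ and $m$.*

*Proof.* By Proposition 1 and Markov's inequality, some rational $\theta=O(\varepsilon_M)$ of $O(\log M)$ bits gives $\Pr(d_r(\mathbb P,\mu)\le\theta)\ge\eta$ for all $\mathbb P\in\mathcal P_s$. On this event, $|\mathbb E_{\mathbb P'}\phi-\mathbb E_{\mathbb P}\phi|\le2\theta+n/M$ for all $\mathbb P'\in\mathcal D$ and $\phi\in\mathcal H_r$. This proves the bound.

The masses $\mu(\Omega_i)$ are rational and can be computed in polynomial time from the rounded sample. A vector $(\phi_i)$ lists the grid values of a member of $\mathcal H_1$ exactly when $|\phi_i-\phi_j|\le\|z^i-z^j\|_1$ for all $i,j$. It does so for $\mathcal H_2$ exactly when there are $g_i\in[-1,1]^n$ with

$$\phi_j\ge\phi_i+g_i^T(z^j-z^i)\quad\text{for all }i,j.$$

After setting $\phi_1=0$, we can thus separate (3) by two linear programs of polynomial size. Emptiness can also be decided in polynomial time [16]. Lemma 1 applies. □

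## 5 Tractable Case: Lower Bound

A *pseudorandom function family* consists of Boolean circuits $\Phi_\kappa(u,\beta)$ of size polynomial in $\kappa$, with input $\beta\in\{0,1\}^\kappa$, together with a distribution of keys $u$ for each $\kappa$. Consider circuits that can query either $\Phi_\kappa(u,\cdot)$, for a random key, or a uniformly random Boolean function. For each polynomial bound on their size, the largest difference between the two acceptance probabilities must tend to zero.

For programs of type $r$, we use hypothesis (H$r$).

**(H1)** A pseudorandom function family exists.

**(H2)** Such a family exists in which each $\Phi_\kappa$ is a formula, that is, a binary tree of AND and OR gates whose leaves are literals or constants.

Hypothesis (H1) is equivalent to the existence of one-way functions [15, 18]. Hypothesis (H2) follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [24]. All these assumptions are taken against polynomial-size circuits. The *strong form* of either hypothesis allows distinguishing circuits of size $2^{\kappa^\rho}$, for some $\rho\in(0,1)$.

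### 5.1 Recourse Functions with Small Descriptions

Identify each cell with its center $z$. For $\xi$ in the closed cell $z$, let

$$\pi(\xi)=h/2-\|\xi-z\|_\infty,\qquad g(\xi)=2z^T\xi-\|z\|_2^2.$$

Thus $\pi$ is a pyramid over each cell, and $g$ is the upper envelope of the tangent planes of $\|\xi\|_2^2$ at the centers. For $b\in\{0,1\}^N$, define on cell $z$

$$f_b(\xi)=\begin{cases}b_z\,\pi(\xi),&r=1,\\ g(\xi)-h\,b_z\,\pi(\xi),&r=2.\end{cases}\tag{4}$$

We label the cells by repeated folding. Put $\delta_j=2^{-j-1}$ and

$$v_{i0}(\xi)=\xi_i,\qquad v_{ij}(\xi)=|v_{i,j-1}(\xi)|-\delta_j\qquad(1\le i\le n,\ 1\le j\le k).$$

By induction, $|v_{ij}(\xi)|\le\delta_j$. At a center $z$, the numbers $v_{ij}(z)$ with $j<k$ are odd multiples of $h/2$, and hence $v_{ik}(z)=0$. Let $\beta_{ij}(z)$ be one if $v_{i,j-1}(z)>0$ and zero otherwise. The recursion can be reversed once these signs are known, so distinct cells have distinct labels $\beta(z)\in\{0,1\}^{nk}$.

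For $\xi$ in the closed cell $z$, induction shows that $v_{i,j-1}(\xi)$ is zero or has the sign of $v_{i,j-1}(z)$, and that $|v_{ij}(\xi)-v_{ij}(z)|=|\xi_i-z_i|$. Consequently,

$$|v_{i,j-1}(\xi)|\ge\pi(\xi)\quad(1\le j\le k),\qquad |v_{ik}(\xi)|=|\xi_i-z_i|.\tag{5}$$

Let $\Phi(u,\beta)$ be a circuit with $L$ nodes, key $u\in\{0,1\}^\ell$, $\ell\le L$, and input $\beta\in\{0,1\}^{nk}$. Each key defines a vector $b^u$ by $b^u_z=\Phi(u,\beta(z))$.

Suppose first that $\Phi$ is a formula. We build a linear program with parameters $u\in[0,1]^\ell$ and $\xi\in\Omega$. Its first part relaxes the folding, following [3, 31]:

$$v_{i0}=\xi_i,\quad v_{i,j-1}=y^+_{ij}-y^-_{ij},\quad v_{ij}=y^+_{ij}+y^-_{ij}-\delta_j,\quad y^\pm_{ij}\ge0.\tag{6}$$

We index the vector $y$ by literals, assigning $y^+_{ij}$ to $\beta_{ij}$ and $y^-_{ij}$ to its negation.

The second part is a homogeneous version of the disjunctive encoding of formulas [2, 13, 19]. Each node $\nu$ has a free scalar $a_\nu$ and a vector $w_\nu\ge0$ indexed by the literals of $\beta$. With children denoted by $\nu'$ and $\nu''$, we impose:

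- at a leaf carrying a literal $l$ of $\beta$, the constraint $a_\nu\le w_\nu(l)$;
- at any other leaf, that $a_\nu$ is at most its value $u_j$, $1-u_j$, $0$ or $1$;
- at an AND gate, $a_\nu\le a_{\nu'}$, $a_\nu\le a_{\nu''}$, $w_\nu\ge w_{\nu'}$ and $w_\nu\ge w_{\nu''}$;
- at an OR gate, $a_\nu\le a_{\nu'}+a_{\nu''}$ and $w_\nu\ge w_{\nu'}+w_{\nu''}$.

A further free variable $a$ links the two parts:

$$w_{\rm root}\le y,\qquad a\le a_{\rm root},\qquad a\le h/2\pm v_{ik}\quad(1\le i\le n).\tag{7}$$

Let $F(u,\xi)$ be the minimum of $G-ha$ under all these constraints, where

$$G=\sum_{i=1}^n\sum_{j=1}^k(2\delta_jv_{ij}+\delta_j^2).$$

**Lemma 3.** *The function $F$ is finite, 1-Lipschitz in $\xi$, and $L$-Lipschitz in $u$. For every binary $u$, it satisfies $F(u,\cdot)=f_{b^u}$, with $r=2$ in (4).*

*Proof.* Fix $\xi$ in the closed cell $z$, and consider any feasible solution. Let $\omega_{ij}$ be the one of $y^\pm_{ij}$ whose literal is false at $\beta(z)$, and put $\omega=\sum_{i,j}\omega_{ij}$.

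*The cost of folding incorrectly.* Fix $i$ and omit it from the notation. Write $\bar v_j=v_j(z)$, and let $\epsilon_j$ be the sign of $\bar v_{j-1}$. By (6),

$$v_j+\delta_j=\epsilon_jv_{j-1}+2\omega_j,\qquad\bar v_j+\delta_j=\epsilon_j\bar v_{j-1}.\tag{8}$$

Put $A_j=2\bar v_jv_j-\bar v_j^2$. Expanding $2(\bar v_j+\delta_j)(v_j+\delta_j)-(\bar v_j+\delta_j)^2$ directly, and then by (8), gives

$$A_j+2\delta_jv_j+\delta_j^2=A_{j-1}+4|\bar v_{j-1}|\,\omega_j.$$

Here $A_0=2z_i\xi_i-z_i^2$, $A_k=0$ and $|\bar v_{j-1}|\ge h/2$. Summing over $j$ and $i$, we get

$$G=g(\xi)+4\sum_{i,j}|v_{i,j-1}(z)|\,\omega_{ij}\ge g(\xi)+2h\omega.\tag{9}$$

*Lower bounds.* Subtracting the equations in (8) and iterating gives $|v_{ik}|\ge|\xi_i-z_i|-2\omega$. Hence (7) implies $a\le\pi(\xi)+2\omega$. By (9), for every $u\in[0,1]^\ell$,

$$G-ha\ge g(\xi)-h\pi(\xi).$$

Now let $u$ be binary. At each node that is false at $(u,\beta(z))$, we claim that $a_\nu$ is at most the sum of $w_\nu(l)$ over the false literals $l$. This holds at the leaves. It passes up the tree because a false AND gate has a false child, and a false OR gate has two. If $b^u_z=0$, the claim and (7) give $a\le\omega$. Then (9) yields $G-ha\ge g(\xi)$.

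*Upper bounds.* Take $v_{ij}=v_{ij}(\xi)$, and let $y^\pm_{ij}$ be the positive and negative parts of $v_{i,j-1}(\xi)$. Then $\omega=0$ and $G=g(\xi)$. Setting all other variables to zero is feasible for every $u\in[0,1]^\ell$. So $F$ is finite and at most $g$.

If $u$ is binary and $b_z^u=1$, select nodes starting from the root. Take both children of each selected AND gate and one true child of each selected OR gate. Set $a=\pi(\xi)$. Put $(a_\nu,w_\nu)=(\pi(\xi),y)$ at selected nodes and zero elsewhere. The gate constraints hold because $\Phi$ is a tree. The leaf constraints and (7) hold by (5) and $\pi\le1$. The objective is $g(\xi)-h\pi(\xi)$, which completes the proof that $F(u,\cdot)=f_{b^u}$.

*Lipschitz bounds.* Suppose that $\xi_i$ changes by $\pm t$, where $t>0$. Increase the corresponding $y^\pm_{i1}$ by $t$, and increase $y^+_{ij}$ by $t$ for all $j\ge2$. Then each $v_{ij}$ with $j\ge1$ increases by $t$. Decreasing $a$ by $t$ preserves feasibility, and the objective increases by $t(\sum_{j=1}^k2^{-j}+h)=t$.

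If $u$ changes by at most $t$ in each coordinate, decrease each $a_\nu$ by $t$ times the number of leaves of its subtree, and decrease $a$ by $Lt$. This preserves feasibility and costs at most $Lt$. □

Every $b$ is computed by some formula, so Lemma 3 shows that $f_b$ is convex for every $b$ when $r=2$. It is therefore the maximum of its at most $2nN$ affine pieces. When $r=1$, $f_b$ is the maximum of zero and the functions $\min_{i,\pm}\{h/2\pm(\xi_i-z_i)\}$ with $b_z=1$. In both cases, $f_b$ is an explicit function of type $r$ that can be listed from $b$ in time polynomial in $M$.

**Proposition 2.** *Let $\Phi$ be a circuit if $r=1$, and a formula if $r=2$. There are $X$ and $Q$ of type $r$ and size at most $C(L+\log M)^C$, with first-stage variables $x=(x_0,x')\in\mathbb R^{1+\ell}$, such that:*

1. *$X\subseteq\{0\le x_0\le1,\ 0\le x'_j\le x_0\}$, $0\in X$, and $Q(0,\cdot)=0$;*
2. *for every binary $u$, we have $(1,u)\in X$ and $Q((1,u),\cdot)=f_{b^u}$;*
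3. *for every binary $u$ and every $x\in X$, we have $Q(x,\cdot)\ge x_0f_{b^u}-L\|x'-x_0u\|_1$.*

*Proof.* For $r=2$, let $X$ be the polytope in item 1. In the program defining $F$, multiply $\xi$ and all constant terms by $x_0$, and replace $u$ by $x'$. A recourse variable constrained to equal $x_0$ carries the constant in the objective. Then $Q(x,\xi)=x_0F(x'/x_0,\xi)$ for $x_0>0$. At $x=0$ the program is homogeneous and dual feasible, so its value is zero. Lemma 3 gives all the claims.

For $r=1$, let $X$ consist of the binary points of that polytope. To (6), add binary variables $\beta_{ij}$ with $y^+_{ij}\le\beta_{ij}$ and $y^-_{ij}\le1-\beta_{ij}$. These force $v_{ij}=v_{ij}(\xi)$, and they force $\beta=\beta(z)$ in the interior of cell $z$. Use one binary variable per gate to compute $\bar b=\Phi(x',\beta)$ by linear constraints. Add binary variables $\chi_{i\pm}$ that sum to one, and minimize $a\ge0$ subject to

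$$a\ge h/2\pm v_{ik}-(3-\chi_{i\pm}-\bar b-x_0)\qquad(1\le i\le n).$$

Since $0\le h/2\pm v_{ik}\le1$, equation (5) shows that the minimum is $x_0\bar b\,\pi(\xi)$. This equals $x_0f_{b^{x'}}(\xi)$, including on cell boundaries, where $\pi=0$. Item 3 holds with equality if $x'=x_0u$. Otherwise its right side is negative. □

### 5.2 Random Recourse Functions

We use the usual hypercube of densities [29]. Fix a smooth even function $\psi$, supported in the interior of $\Omega$, such that $|\psi|\le1$, $\int\psi=0$ and

$$\gamma_0=(-1)^{r-1}\int\psi(\xi)\big(\tfrac12-\|\xi\|_\infty\big)\,d\xi>0.$$

For $\sigma\in\{-1,1\}^N$, let $\mathbb P_\sigma$ have density

$$1+\tau\sum_z\sigma_z\,\psi\Big(\frac{\xi-z}h\Big),\qquad\tau=\tau_0h^s.$$

The summands have disjoint supports. Hence all $\mathbb P_\sigma$ lie in $\mathcal P_s$ if the constant $\tau_0\le1/20$ is small enough in terms of $n$, $s$ and $B$. Because $\psi$ is orthogonal to affine functions, (4) gives

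$$\mathbb E_{\mathbb P_\sigma}f_b=\int_\Omega f_b+\frac{8\Delta}N\sum_z\sigma_zb_z,\qquad\Delta=\frac{\gamma_0\tau h^r}8.\tag{10}$$

The number $\Delta$ has order $\varepsilon_M$. For given $\sigma$ and a given sample, let

$$\Gamma(b)=\sup_{\mathbb P'\in\mathcal D}\mathbb E_{\mathbb P'}f_b-\mathbb E_{\mathbb P_\sigma}f_b.$$

**Lemma 4.** *Let the rule be valid on $\mathcal P_s$. Draw $\sigma$ uniformly, draw the sample from $\mathbb P_\sigma$, and draw $b$ uniformly and independently of both. Then $\Pr(\Gamma(b)\ge2\Delta)\ge\eta-o(1)$ as $M\to\infty$.*

*Proof.* Let $\mathcal A=\{\sigma':\mathbb P_{\sigma'}\in\mathcal D\}$, which depends only on the sample. Call $\mathcal A$ large if $|\mathcal A|\ge e^{-N/200}2^N$.

Consider the event that $\sigma\in\mathcal A$ and $\mathcal A$ is not large. If the sample were uniform on $\Omega$ and independent of $\sigma$, its probability would be at most $e^{-N/200}$. The likelihood ratio of the actual law with respect to that law has second moment at most $(1+\tau^2)^M\le e^{N/400}$. By the Cauchy–Schwarz inequality, the actual probability is at most $e^{-N/800}$. Validity now shows that $\mathcal A$ is large with probability at least $\eta-e^{-N/800}$.

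Fix a large $\mathcal A$, and let $Z$ be the Hamming distance from the sign vector $2b-1$ to $\mathcal A$. By the bounded differences inequality [22], a deviation of $Z$ from its mean by $t$ in a given direction has probability at most $e^{-2t^2/N}$. Since $\Pr(Z=0)\ge e^{-N/200}$, we have $\mathbb EZ\le N/20$. Thus $Z\le N/10$ with probability at least $1-e^{-N/200}$.

The sum $\sum_z(1-\sigma_z)b_z$ has independent bounded terms and mean $N/2$. It is at least $0.45N$ with probability $1-o(1)$. When these events all hold, the point $\sigma'\in\mathcal A$ nearest to $2b-1$ satisfies

$$\sum_z(\sigma'_z-\sigma_z)b_z\ge\sum_z(1-\sigma_z)b_z-2Z\ge N/4.$$

Since $\mathbb P_{\sigma'}\in\mathcal D$, equation (10) gives $\Gamma(b)\ge2\Delta$. □

### 5.3 Convergence Rate Analysis

**Theorem 3.** *Let $r\in\{1,2\}$, $n>2r$ and $\delta>0$, and assume* (H$r$)*. There are a constant $\gamma>0$, depending only on $n,r,s,B$, and a sequence $(X_M,Q_M)$ of type $r$ with the following property.*

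*For every $r$-tractable rule that is valid on $\mathcal P_s$, and all sufficiently large $M$, there are $\mathbb P\in\mathcal P_s$ and a cost vector $c$ such that the program $(c,X_M,Q_M)$ has size at most $M^\delta$. With probability at least $\eta-o(1)$, its risk-averse solution $\hat x$ is unique and satisfies*

$$\hat v-v^*=J(\hat x)-v^*\ge\gamma M^{-(s+r)/(2s+n)}.$$

*Under the strong form of* (H$r$)*, the size bound can be replaced by $(\log M)^{O(1)}$.*

*Proof.* Let $\kappa=\lceil M^{\delta'}\rceil$ for a small $\delta'>0$. Under the strong form, take $\kappa=\lceil(\log M)^{2/\rho}\rceil$ instead. For large $M$ we have $\kappa\ge nk$. Set all but $nk$ input bits of $\Phi_\kappa$ to zero, and obtain $(X_M,Q_M)$ from Proposition 2. This pair does not depend on the rule.

*From random to pseudorandom functions.* Fix the rule, a vector $\sigma$ and a sample. Consider the following circuit with input $b$. It lists the explicit function $f_b$ and applies the circuit of Definition 1. It then subtracts $\mathbb E_{\mathbb P_\sigma}f_b$, computed to within $1/M$. This expectation is affine in $b$, so rounded coefficients can be built into the circuit. Finally, the circuit compares the result with a rational number within $1/M$ of $3\Delta/2$.

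For large $M$ we have $3/M<\Delta/2$. The circuit therefore accepts if $\Gamma(b)\ge2\Delta$ and rejects if $\Gamma(b)<\Delta$. Its size is bounded by one polynomial in $M$, for all $\sigma$ and all samples. Its input can be obtained by querying a Boolean function at the $N$ distinct labels $\beta(z)$.

Every polynomial in $M$ is bounded by a polynomial in $\kappa$ under the first choice of $\kappa$. Under the second, it is eventually below $2^{\kappa^\rho}$. Pseudorandomness thus gives, uniformly in $\sigma$ and the sample,

$$\Pr_u\big(\Gamma(b^u)\ge\Delta\big)\ge\Pr_b\big(\Gamma(b)\ge2\Delta\big)-o(1).$$

Average over $\sigma$ and the sample, and apply Lemma 4. Some fixed pair $(\sigma,u)$ then satisfies

$$\Pr\big(\Gamma(b^u)\ge\Delta\big)\ge\eta-o(1),\tag{11}$$

where the probability is over the sample from $\mathbb P=\mathbb P_\sigma$.

*The first-stage costs.* Write $f=f_{b^u}$. Choose a rational $\lambda$ of $O(\log M)$ bits with $\Delta/3\le\lambda-\mathbb E_{\mathbb P}f\le2\Delta/3$, and set

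$$c^Tx=-\lambda x_0+L\sum_{j:u_j=0}x'_j+L\sum_{j:u_j=1}(x_0-x'_j).$$

The program has size polynomial in $\kappa$ and $\log M$. This gives the stated size bounds, provided that $\delta'$ is small enough.

On $X_M$ we have $c^Tx=-\lambda x_0+L\|x'-x_0u\|_1$. Proposition 2 therefore gives

$$c^Tx+Q_M(x,\xi)\ge x_0\big(f(\xi)-\lambda\big),$$

with equality at $x=0$ and at $x=(1,u)$. In particular, $v^*\le\mathbb E_{\mathbb P}f-\lambda\le-\Delta/3$.

On the event in (11), the risk-averse objective at $x$ is at least $x_0\Delta/3$. It vanishes at $x=0$, the only feasible point with $x_0=0$. Hence $\hat x=0$ is the unique solution, and $\hat v=J(\hat x)=0$. Both differences in the theorem are at least $\Delta/3\ge\gamma\varepsilon_M$. □

**Corollary 1.** *Let $n>2r$, assume* (H$r$)*, and fix $\alpha>(s+r)/(2s+n)$ and $A>0$. No $r$-tractable rule valid on $\mathcal P_s$ satisfies*

$$\Pr\big(\hat v-v^*\le A\,m^AM^{-\alpha}\big)\ge\eta$$

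*for all $M$, all $\mathbb P\in\mathcal P_s$ and all programs of type $r$.*

*Proof.* Apply Theorem 3 with $A\delta<\alpha-(s+r)/(2s+n)$. For large $M$ the two events are disjoint, which contradicts $\eta>1/2$. □

In particular, under these hypotheses no positive exponent is attainable in all dimensions, even if the bound may grow polynomially with the size of the program.

**Remark 1.** Coverage was used only through the inequalities $\sup_{\mathbb P'\in\mathcal D}\mathbb E_{\mathbb P'}f_b\ge\mathbb E_{\mathbb P}f_b$. Defining $\mathcal A$ in Lemma 4 by these inequalities shows that Theorem 3 needs less than validity. It suffices that, with probability at least $\eta$, the set bounds the expectations of all explicit functions of type $r$ simultaneously.

**Remark 2.** By Theorem 1, an unconditional proof of Corollary 1 would show that $\mathsf P\ne\mathsf{NP}$. The hard programs are constructed for the proof, and their size grows with $M$. Theorem 3 does not restrict methods that certify only the program at hand, sets that depend on $c$, or sets that are tractable only for the losses of one program.

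## 6 Conclusion

We determined the value of data for tractable confidence sets, for Lipschitz recourse on a cube of fixed dimension $n>2r$. Under hypothesis (H$r$), the best rate is $M^{-(s+r)/(2s+n)}$ up to constants. The Kantorovich metric attains it for mixed-binary programs, and the metric generated by convex Lipschitz functions attains it for linear recourse. The lower bound holds on programs so small that unrestricted computation gives nearly $M^{-1/2}$. A faster method must therefore give up simultaneous validity, tractability for general piecewise affine losses, or independence from the first-stage costs.

Two questions remain. We do not know whether one-way functions alone suffice for linear recourse, because Lemma 3 uses the tree structure of a formula. We also do not know whether the same lower bound holds for small transportation or facility location problems.
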